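# Sharp Overshoot and Torque Bounds for Saturated Memoryless Feedback of Constrained Euler–Lagrange Systems with Unknown Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the torque that saturated feedback needs to keep the filtered tracking error of an Euler–Lagrange (E-L) system in a Euclidean ball when the inertia matrix is unknown. Let $\chi$ be the ratio of the inertia bounds, and let the lumped uncertainty be at most $\sin\phi$ times the torque limit, with $0<\phi<\pi/2$. We show that radially saturated feedback of high enough gain amplifies the initial error bound by at most $\chi^{\frac12\tan^2(\phi/2)}$, in place of the classical $\sqrt\chi$. For a fixed ratio of allowed to initial error, torque of order $\sqrt{\log\chi}$ times the uncertainty therefore suffices. For constant inertia and dimension polylogarithmic in $\chi$, we prove that the exponent and the leading constant of the torque are optimal among continuous memoryless feedbacks with a fixed one-sided Lipschitz bound. For $n$ degrees of freedom and arbitrary constant inertia, the best amplification among continuous monotone feedbacks is exactly $(\cos\phi)^{-(n-1)}$. This also yields a counterexample to a recent feasibility condition that ignores the inertia ratio.

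## I. Introduction

Safety specifications for mechanical systems often bound the Euclidean norms of position, velocity and torque. The natural Lyapunov function of an E-L system is instead the kinetic energy, whose level sets are ellipsoids of unknown shape. A controller can decrease the energy while motion passes from heavy directions to light ones and the Euclidean velocity grows. A feasibility condition has to account for this growth.

State constraints are commonly enforced with barrier Lyapunov functions (BLFs) [2], and bounded uncertainty is rejected with unit-vector or saturated feedback [3], [4]. Two estimates are standard for such feedback. Write $D$ for the lumped uncertainty, $\bar\tau$ for the torque limit, and $\rho<\kappa$ for the initial and allowed sizes of the filtered error. The energy estimate needs only $\bar\tau>D$, but it requires $\rho\sqrt\chi<\kappa$. Differentiating the Euclidean norm permits any $\rho<\kappa$, but it requires $\bar\tau>\chi D$. The Kantorovich inequality [5] improves the latter to $\bar\tau>D(1+\chi)/(2\sqrt\chi)$.

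The input-constrained funnel design of [6] and the recent designs [7], [8] likewise compare the drift with the smallest eigenvalue of the input gain. The last of these also computes an exact threshold for a scalar plant, where no transfer between directions can occur.

Ghosh and Bhasin [1] combine a Euclidean BLF, radial saturation and a projected update law. They state a feasibility condition, called C1, that involves neither $\chi$ nor the dimension and allows every $\rho<\kappa$. We ask how close to such a condition one can get.

The contributions are as follows.

1. For configuration-dependent inertia, the saturated law of [1] with a large scalar gain satisfies all constraints under a condition whose torque grows like $D\sqrt{\log\chi/(8\log(\kappa/\rho))}$ (Theorem 1). For fixed $\kappa/\rho$ and large $\chi$, the estimates above need order $D\sqrt\chi$.
2. For constant inertia of arbitrary condition number, we find the exact optimal overshoot of continuous monotone feedback in every dimension (Theorem 2).
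3. For constant inertia and $n\ge\log^4\chi$, no continuous memoryless feedback with a fixed one-sided Lipschitz bound improves the exponent or the leading constant of Theorem 1 as $\chi\to\infty$ (Theorem 3 and Corollary 1).
4. Condition C1 is not sufficient as stated. One set of data with two degrees of freedom defeats every scalar gain (Section V).

The lower bounds do not cover controllers that store the initial error (Remark 3).

Our Lyapunov function is a real interpolation norm [9] between the energy norm and the Euclidean norm. The extremal motion is related to power-weighted maximal regularity estimates [10]. The reduction to radial feedback uses the net and concentration argument from Milman's proof of Dvoretzky's theorem [11]. A $\sqrt{\log\chi}$ law is known for a different quantity, the path length of quadratic gradient flows [12]. We are not aware of earlier work containing the exponent or the thresholds obtained here.

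*Notation:* Norms are Euclidean or induced, logarithms are natural, and $\operatorname{dir}(x)=x/\|x\|$. Disturbances are measurable, and differential equations hold almost everywhere. The map $\operatorname{sat}(u)=u\min\{1,\bar\tau/\|u\|\}$ is the projection onto the ball of radius $\bar\tau$, so it is monotone and nonexpansive.

## II. Problem Formulation

The plant is
$$M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau+d,\qquad \|d\|\le\bar d, \tag{1}$$
where $q\in\mathbb R^n$, $M$ is continuously differentiable, and the other coefficients are continuous. For a $C^2$ reference $q_d$ and a constant $\alpha>0$, put $e=q-q_d$ and $r=\dot e+\alpha e$.

**Property 1.** $M(q)$ is symmetric and $m_1I\preceq M(q)\preceq m_2I$ with $m_1>0$. We write $\chi=m_2/m_1$.

**Property 2.** $\dot M-2V_m$ is skew-symmetric.

**Property 3.** $M(\alpha\dot e-\ddot q_d)+V_m(r-\dot q)-F_d-G_r=Y\theta$, with a known continuous regressor $Y$ and $\|\theta\|\le\bar\theta$.

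The filtered error then satisfies
$$M\dot r=\tau-V_mr+Y\theta+d. \tag{2}$$

**State constraint:** $(q,\dot q)$ must stay in $\Omega_q=\{\|q\|<\bar Q,\ \|\dot q\|<\bar{\mathcal V}\}$.

**Input constraint:** $\|\tau\|\le\bar\tau$ at all times.

The first two assumptions are those of [1], with the size of the initial error made explicit.

**Assumption 1.** $\|q_d\|\le\bar Q_d<\bar Q$, $\|\dot q_d\|\le\bar{\mathcal V}_d<\bar{\mathcal V}$ and $\|\ddot q_d\|\le\alpha_3$. With $\mathcal E_Q=\bar Q-\bar Q_d$ and $\mathcal E_{\mathcal V}=\bar{\mathcal V}-\bar{\mathcal V}_d$, the number $\kappa=\mathcal E_{\mathcal V}-\alpha\mathcal E_Q$ is positive.

**Assumption 2.** $\|e(0)\|\le\mathcal E_Q-\kappa/\alpha$ and $\|r(0)\|\le\rho$, where $0<\rho<\kappa$.

**Assumption 3.** On $\Omega_q$, $\bar\theta\|Y\|\le b$ and $\|V_m\|\le\bar c$. We set $D=\bar d+b+\bar c\kappa$.

If $\|r\|<\kappa$ on $[0,t]$, integrating $\dot e=-\alpha e+r$ gives $\|e\|<\mathcal E_Q$ and $\|\dot e\|<\kappa+\alpha\mathcal E_Q=\mathcal E_{\mathcal V}$. Thus
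$$\|r\|<\kappa\text{ on }[0,t]\quad\Longrightarrow\quad(q,\dot q)\in\Omega_q\text{ on }[0,t]. \tag{3}$$

## III. Proposed Methodology

### A. Input Constraint Satisfaction Using Radial Saturation

We use the law of [1] with a scalar gain,
$$\tau=\operatorname{sat}(-Y\hat\theta-kr),\qquad\|\hat\theta(t)\|\le\bar\theta. \tag{4}$$
The estimate $\hat\theta$ may be zero or may come from any projected update law.

For vectors of norm at least $a$, one has $\|\operatorname{dir}(u)-\operatorname{dir}(v)\|\le\|u-v\|/a$. Hence, if $k\rho\ge\bar\tau+b$, the state is in $\Omega_q$ and $\|r\|\ge\rho$, then
$$\|\tau+\bar\tau\operatorname{dir}(r)\|\le\frac{\bar\tau b}{k\rho-b}. \tag{5}$$

### B. State Constraint Satisfaction Using an Interpolation Norm

Throughout, $\mu,\eta\in(0,1)$ are related by
$$\mu=\frac{2\sqrt\eta}{1+\eta},\qquad\text{equivalently}\qquad\eta=\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}. \tag{6}$$
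If $\mu=\sin\phi$, then $\eta=\tan^2(\phi/2)$. As $\mu\to0$, $\eta\sim\mu^2/4$.

**Lemma 1.** Let Properties 1 and 2 hold. Suppose that on $[t_0,t_1]$ we have $r\ne0$ and
$$M\dot r=-\bar\tau\operatorname{dir}(r)-V_mr+w,\qquad\|w\|+\|V_m\|\|r\|\le\mu\bar\tau.$$
Then $\|r(t_1)\|\le\chi^{\eta/2}\|r(t_0)\|$.

*Proof.* Define
$$V(t,\sigma)=\sigma^\eta\,r^TM(M+\sigma I)^{-1}r,\qquad W(t)=\max_{\sigma>0}V(t,\sigma).$$
The scalar function $\sigma^\eta m/(m+\sigma)$ increases in $m$. As a function of $\sigma$, it increases up to $\sigma=\eta m/(1-\eta)$ and then decreases. Its maximum is $c_\eta m^\eta$, with $c_\eta=\eta^\eta(1-\eta)^{1-\eta}$. Therefore all maximizers of $V(t,\cdot)$ lie in a fixed compact subinterval of $(0,\infty)$, the function $W$ is Lipschitz, and
$$c_\eta m_1^\eta\|r\|^2\le W\le c_\eta m_2^\eta\|r\|^2. \tag{7}$$

Fix a time at which $W$ and $r$ are differentiable and the equation holds, and let $\sigma$ be a maximizer. Since $W-V(\cdot,\sigma)$ has a minimum at this time, $\dot W=\partial_tV$.

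Put $B=\sigma(M+\sigma I)^{-1}$. Then $V=\sigma^\eta r^T(I-B)r$ and $\sigma\partial_\sigma B=B-B^2$. The condition $\partial_\sigma V=0$ reads
$$(1+\eta)\,r^TBr=\eta\|r\|^2+\|Br\|^2.$$
The right side is at least $2\sqrt\eta\,\|r\|\|Br\|$, so
$$r^TBr\ge\mu\|r\|\|Br\|. \tag{8}$$

Next, $I-B=BM/\sigma$ and $\dot B=-B\dot MB/\sigma$. Using Property 2 and $\|I-B\|\le1$,
$$\begin{aligned}\sigma^{1-\eta}\,\partial_tV&=2(Br)^TM\dot r+(Br)^T\dot M(Br)\\&=2(Br)^T\big[-\bar\tau\operatorname{dir}(r)+w-V_m(I-B)r\big]\\&\le2\bar\tau\big[-r^TBr/\|r\|+\mu\|Br\|\big].\end{aligned}$$
By (8), $W$ is nonincreasing. The claim follows from (7). ∎

**Theorem 1.** Let Properties 1–3 and Assumptions 1–3 hold, together with the following feasibility condition.

**C2:**
$$\bar\tau>D\,\frac{1+\eta_*}{2\sqrt{\eta_*}},\qquad\eta_*=\min\Big\{1,\frac{2\log(\kappa/\rho)}{\log\chi}\Big\},$$
where $\eta_*=1$ if $\chi=1$.

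Choose any $\eta<\eta_*$ with $\mu\bar\tau>D$, which C2 makes possible. Choose $k$ so that $k\rho\ge\bar\tau+b$ and $b/(k\rho-b)\le\mu-D/\bar\tau$. Then, under (4):

(i) $\|r(t)\|\le\rho\chi^{\eta/2}<\kappa$, and the state constraint holds for all $t\ge0$.

(ii) The input constraint holds for all $t\ge0$.

(iii) The signals $q,\dot q,\hat\theta,\tau$ are bounded on $[0,\infty)$.

*Proof.* Consider the maximal interval starting at $0$ on which $\|r\|<\kappa$. By (3), Assumption 3 applies there.

Suppose $\|r(t_1)\|>\rho$ at some time $t_1$ in this interval, and let $t_0$ be the last earlier time with $\|r\|=\rho$. On $[t_0,t_1]$, (2) has the form in Lemma 1 with $w=\tau+\bar\tau\operatorname{dir}(r)+Y\theta+d$. By (5),
$$\|w\|+\|V_m\|\|r\|\le D+\frac{\bar\tau b}{k\rho-b}\le\mu\bar\tau.$$
Hence $\|r(t_1)\|\le\rho\chi^{\eta/2}$, which is less than $\kappa$ because $\eta<\eta_*$.

The solution can therefore neither reach $\|r\|=\kappa$ nor escape in finite time. This proves (i), and (ii) and (iii) follow from (3) and (4). ∎

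**Remark 1.** The function $W$ depends on the unknown inertia, but the controller does not use it. The theorem concerns constraint satisfaction and does not assert that $e\to0$.

## IV. Feasibility Analysis

The obstruction to improving C2 is already present in the loop
$$M\dot r=-F(r)+d,\qquad\|d\|\le\bar d,\quad\|r(0)\|\le\rho, \tag{9}$$
where $M$ is constant, symmetric and positive definite.

For $L\ge0$, let $\mathcal F_L$ be the class of continuous maps $F:\mathbb R^n\to\mathbb R^n$ with $\|F\|\le\bar\tau$ and
$$(F(x)-F(y))^T(x-y)\ge-L\frac{\bar\tau}{\rho}\|x-y\|^2.$$
The class $\mathcal F_0$ consists of the monotone feedbacks and contains $\operatorname{sat}(kr)$ for every $k>0$. Every Lipschitz feedback bounded by $\bar\tau$ lies in some $\mathcal F_L$.

Define the *overshoot*
$$\Lambda(F,\chi)=\sup\|r(t)\|/\rho.$$
The supremum is over all times and all solutions of (9) in which $M$ has condition number at most $\chi$. We write $\Lambda(F,\infty)$ when $M$ is unrestricted.

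If $\bar d=\mu\bar\tau$ and $k\rho\ge\bar\tau$, Lemma 1 gives
$$\Lambda(\operatorname{sat}(k\,\cdot),\chi)\le\chi^{\eta/2}. \tag{10}$$
In the proofs of Theorems 2 and 3 we rescale so that $\bar\tau=\rho=1$.

### Case 1: Fixed dimension and arbitrary inertia

**Theorem 2.** Let $\bar d=\mu\bar\tau$ with $0<\mu<1$. For every $n\ge1$,
$$\min_{F\in\mathcal F_0}\Lambda(F,\infty)=(1-\mu^2)^{-(n-1)/2}.$$
The minimum is attained by $\operatorname{sat}(kr)$ whenever $k\rho\ge\bar\tau$.

For $n\ge2$, it follows that a monotone feedback can guarantee $\|r\|\le\kappa$ in (9) for all $M$ exactly when
$$\bar\tau\ge\frac{\bar d}{\sqrt{1-(\rho/\kappa)^{2/(n-1)}}}. \tag{11}$$

*Proof of the upper bound.* It suffices to consider an interval on which $\|r\|\ge1$ and which starts at $\|r\|=1$. Let $a_1<\dots<a_p$ be the distinct eigenvalues of $M^{-1}$, and let $r_i$ be the components of $r$ in the eigenspaces.

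Change time by $ds=dt/\|r\|$, so that the interval becomes $[0,S]$. With $\omega=\|r\|d$ we have $r_i'=a_i(\omega_i-r_i)$. Hence
$$(\|r_i\|^2)'\le a_i(\|\omega_i\|^2-\|r_i\|^2),\qquad\|\omega\|\le\mu\|r\|.$$

Define positive $C^1$ weights by
$$v_i'=-a_iv_i+\mu^2U,\qquad U=\max_ja_jv_j,\qquad v_i(0)=1.$$
Evaluating the weights and $U$ at $S-s$, we get
$$\frac d{ds}\sum_iv_i(S-s)\|r_i(s)\|^2\le U\big(\|\omega\|^2-\mu^2\|r\|^2\big)\le0.$$
Thus $\|r(S)\|^2\le\max_iv_i(S)$.

If index $i$ attains the maximum defining $U$, then $(a_iv_i)'=-a_i(1-\mu^2)U$. These derivatives are distinct. Just before a tie, the largest tied index is therefore the unique maximizer, and just after it the smallest one is. So ties are isolated, and the maximizing index strictly decreases at each tie.

On an interval with maximizing index $j$, we have $v_j'=-(1-\mu^2)U$ and $v_i'\le\mu^2U$. Hence $v_i+\frac{\mu^2}{1-\mu^2}v_j$ is nonincreasing, and $\max_iv_i$ grows by at most the factor $(1-\mu^2)^{-1}$. If $j=1$, then $\max_iv_i=v_1$, which decreases.

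There are at most $p-1\le n-1$ intervals with $j>1$. Thus $\max_iv_i\le(1-\mu^2)^{-(n-1)}$. ∎

For the lower bound, we add one much lighter direction at a time. Call a map $G$ on a Euclidean space *$\varepsilon$-regular*, for $\varepsilon>0$, if it is globally Lipschitz and
$$(G(x)-G(x'))^T(x-x')\ge\varepsilon\|x-x'\|^2,\qquad\|G(x)-\varepsilon x\|\le1.$$

**Lemma 2.** Let $G$ be $\varepsilon$-regular on an $n$-dimensional space, let $y$ be a point, and let $0<\nu<1$ and $\delta>0$. There are a symmetric $M\succ0$ and a Lipschitz path $x$ on some $[0,T]$, $T\ge0$, such that
$$\|x(0)\|\le(1-\nu^2)^{(n-1)/2}\|y\|+\delta,\qquad\|x(T)-y\|\le\delta,$$
$$\|M\dot x+G(x)\|\le\nu(1+\varepsilon\|y\|)+\delta\quad\text{a.e.}$$

*Proof.* If $n=1$ or $y=0$, take $T=0$ and $x(0)=y$. Otherwise we use induction on $n$.

*Choice of the light direction.* There is a unit vector $\ell$ with
$$|\ell^Ty|\ge\nu\|y\|,\qquad|\ell^TG(y)|\le\nu\|G(y)\|.$$
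Indeed, in a plane containing $y$ and $G(y)$, the second inequality holds on a closed arc of length $2\arcsin\nu$. The first fails only on two disjoint open arcs of that length, and these cannot cover the closed arc.

Let $P$ be the projection onto $\ell^\perp$. Then $\|Py\|\le\sqrt{1-\nu^2}\,\|y\|$.

*Reduction.* For $z\in\ell^\perp$, the function $g_z(s)=\ell^TG(z+s\ell)$ increases with slope at least $\varepsilon$. Its unique zero $h(z)$ is Lipschitz in $z$. Put $H(z)=z+h(z)\ell$ and $G_1=G\circ H$, which takes values in $\ell^\perp$. The identities
$$(G_1(z)-G_1(z'))^T(z-z')=(G(H(z))-G(H(z')))^T(H(z)-H(z')),$$
$$G_1(z)-\varepsilon z=P\big(G(H(z))-\varepsilon H(z)\big)$$
show that $G_1$ is $\varepsilon$-regular on $\ell^\perp$.

Apply the induction hypothesis to $G_1$ and $Py$, with tolerance $\delta_1<\delta/2$. This gives $M_1$ and a path $z(t)$ from $z_0$ to $z_1$.

Put $\beta=\nu(1+\varepsilon\|y\|)+\delta/2$. Since $|\ell^TG(y)|<\beta$, we may choose $\delta_1$ so small that $|g_{z_1}(\ell^Ty)|<\beta$.

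Let $M$ equal $M_1$ on $\ell^\perp$ and have a small eigenvalue $m$ along $\ell$. On the lifted path $x=H(z(t))$,
$$\|M\dot x+G(x)\|\le\beta+O(m).$$

*Fast segments.* Suppose $z_*\in\ell^\perp$ and $|g_{z_*}(s_1)|<\beta$. Starting from $s_0$, solve
$$m\dot s=\beta\operatorname{sign}(s_1-s_0)-g_{z_*}(s).$$
By monotonicity, $s$ moves toward $s_1$ at speed at least $(\beta-|g_{z_*}(s_1)|)/m$. It arrives in time $O(m)$.

On this time interval solve $M_1\dot z=-PG(z_*+s\ell)$, prescribing $z=z_*$ at either endpoint. Then $z-z_*=O(m)$. For $x=z+s\ell$,
$$M\dot x+G(x)=\pm\beta\ell+G(x)-G(z_*+s\ell),$$
which has norm at most $\beta+O(m)$.

Before the lifted path, insert the segment with $(z_*,s_0,s_1)=(z_0,0,h(z_0))$, prescribed at its end. After it, append the segment with $(z_*,s_0,s_1)=(z_1,h(z_1),\ell^Ty)$, prescribed at its start. Omit a segment if $s_0=s_1$.

The resulting path starts at $z_0+O(m)$ and ends within $\delta_1+O(m)$ of $y$. A small enough $m$ gives all three bounds. ∎

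*Proof of the lower bound in Theorem 2.* The case $n=1$ is immediate. Let $n\ge2$, $F\in\mathcal F_0$ and $1<R<(1-\mu^2)^{-(n-1)/2}$. Choose $\nu<\mu$ and $y$ with
$$R<\|y\|<(1-\nu^2)^{-(n-1)/2}.$$

Mollify $F$ to obtain $F_\varepsilon$, within $\varepsilon$ of $F$ on the ball of radius $R$. Mollification preserves monotonicity and the bound $1$, and makes the map globally Lipschitz. So $G(x)=F_\varepsilon(x)+\varepsilon x$ is $\varepsilon$-regular.

For small $\delta$, the path in Lemma 2 starts in the unit ball and reaches norm $R$. Stop it at the first such time. Along it, $d=M\dot x+F(x)$ satisfies
$$\|d\|\le\nu(1+\varepsilon\|y\|)+\delta+\varepsilon+\varepsilon R.$$
This is at most $\mu$ when $\varepsilon$ and $\delta$ are small. Hence $\Lambda(F,\infty)\ge R$. ∎

### Case 2: Prescribed inertia ratio and large dimension

**Theorem 3.** Let $\mu,\varepsilon\in(0,1)$, $\bar d\ge(\mu+\varepsilon)\bar\tau$ and $n\ge4\cdot10^4\,\varepsilon^{-3}\log^2\chi$. Then every $F\in\mathcal F_L$ satisfies
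$$\Lambda(F,\chi)\ge(1-\varepsilon)(1-\eta)^3\left(\frac{\varepsilon^2\chi}{2704(1+L)}\right)^{\eta/2}. \tag{12}$$

We first construct a nearly extremal motion for unit-vector feedback.

**Lemma 3.** For $S\ge1$, there exist an integer $p\le1+8\varepsilon^{-1}\log(20S/\varepsilon)$, masses $\mathsf m_j\in[1,20S/\varepsilon]$, a time $T\le2S$ and a $C^1$ path $\xi:[0,T]\to(0,\infty)^p$ such that
$$\mathsf m_j\dot\xi_j=-\xi_j/\|\xi\|+f_j(t),\qquad\|f\|\le\mu+\varepsilon/2,$$
$$\|\xi(0)\|<1,\qquad\|\xi(t)\|\ge\tfrac12(1-\eta)^2,\qquad\|\xi(T)\|\ge(1-\varepsilon)(1-\eta)^2S^{\eta/2}.$$

*Proof. A continuum of masses.* Put $\zeta=(1-\eta)/(1+\eta)$ and
$$X(u)=(1+(1+\zeta)u)e^{-\zeta u},\qquad Z(u)=X(u)-X'(u)=(1+\zeta)^2ue^{-\zeta u}.$$
Since $1-\zeta=\eta(1+\zeta)$ and $\eta(1+\zeta)^2=\mu^2$, we have $(u^{\eta-1}Z)'+u^{\eta-1}Z=\mu^2u^{\eta-1}X$. Consequently
$$(u^{\eta-1}ZX)'=u^{\eta-1}(\mu^2X^2-Z^2).$$

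Let $\pi$ be the probability measure $\eta a^{\eta-1}da$ on $(0,1]$. Integrating the last identity over $(0,s)$ gives
$$\int Z(as)^2\,d\pi(a)\le\mu^2J(s),\qquad J(s):=\int X(as)^2\,d\pi(a). \tag{13}$$

The function $\log X$ is concave, vanishes at $0$, and equals $\log(2+\zeta)-\zeta>0$ at $1$. So $X\ge1$ on $[0,1]$. Also $X(u)\le e^u$, and
$$\int_0^\infty\eta u^{\eta-1}X^2\,du=\frac{\Gamma(1+\eta)(1+\eta)}{(2\zeta)^\eta(1-\eta)^2}\le(1-\eta)^{-4}.$$
The last step uses $\Gamma(1+\eta)\le1$, $2\zeta\ge1-\eta$ and $1+\eta\le(1-\eta)^{-1}$. Therefore
$$S^{-\eta}\le J(s)\le(1-\eta)^{-4}s^{-\eta},\qquad0<s\le S. \tag{14}$$

*Discretization.* Let $h=\varepsilon/8$, $\lambda=e^h$ and $a_j=\lambda^{-j}$. Let $N$ be the least integer with $a_NS\le h/2$. Take $p=N+1$ and $\mathsf m_j=1/a_j$ for $0\le j\le N$. Since $1/a_N<2\lambda S/h\le20S/\varepsilon$, the bounds on $p$ and on the masses hold.

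For $j<N$, put
$$C_j=(a_{j+1},a_j],\qquad X_j(s)=X(a_js),\qquad Z_j(s)=Z(a_js).$$
Put $C_N=(0,a_N]$, $X_N(s)=e^{a_Ns}$ and $Z_N=0$. The vectors with entries $x_j=\sqrt{\pi(C_j)}\,X_j$ and $w_j=\sqrt{\pi(C_j)}\,Z_j$ satisfy
$$-\mathsf m_jx_j'=-x_j+w_j,\qquad\|x(0)\|=1.$$

For $a\in C_j$ and $0\le s\le S$,
$$Z_j(s)\le\lambda Z(as),\qquad\lambda^{-1}X(\lambda as)\le X_j(s)\le\lambda X(as).$$
For $j<N$, this holds because $X(u')\le\lambda X(u)$ and $Z(u')\le\lambda Z(u)$ whenever $u\le u'\le\lambda u$. For $j=N$, the numbers $X_N(s)$, $X(as)$ and $X(\lambda as)$ all lie in $[1,\lambda]$.

A change of variable gives $\int X(\lambda as)^2d\pi\ge\lambda^{-1}J(s)$. With (13), we obtain
$$\lambda^{-3}J\le\|x\|^2\le\lambda^2J,\qquad\|w\|\le\lambda^{5/2}\mu\|x\|\le(\mu+\varepsilon/2)\|x\|.$$

*Scaling and time reversal.* Let $A=\lambda^{-2}(1-\eta)^2S^{\eta/2}$. By (14),
$$\tfrac12(1-\eta)^2\le\lambda^{-7/2}(1-\eta)^2\le\|Ax(s)\|\le\lambda^{-1}(S/s)^{\eta/2}.$$
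Set $t=\int_s^S\|Ax\|$, $\xi(t)=Ax(s)$ and $f(t)=w(s)/\|x(s)\|$. These satisfy the required equation. Moreover $T\le S/(1-\eta/2)\le2S$, $\|\xi(0)\|\le\lambda^{-1}$ and $\|\xi(T)\|=A$. Since $\lambda^{-2}\ge1-\varepsilon$, the proof is complete. ∎

*Proof of Theorem 3.* Set
$$\delta=\frac\varepsilon{26},\qquad\gamma=\frac{(1-\eta)^2}2,\qquad\beta=\frac{\delta\gamma}{1+L},$$
$$S=\frac{\chi\delta\beta}2=\frac{\varepsilon^2(1-\eta)^2\chi}{2704(1+L)},\qquad R=(1-\varepsilon)(1-\eta)^2S^{\eta/2}.$$
The number $R$ is at least the right side of (12), so it suffices to show $\Lambda\ge R$. We may assume $R>1$. Then
$$S>1,\qquad\chi>2704/\varepsilon^2,\qquad R\le\sqrt\chi,\qquad20S/\varepsilon\le\chi.$$
Take the path of Lemma 3, for which $p\le9\varepsilon^{-1}\log\chi<n$.

*Step 1: a subspace on which $F$ is almost radial.* In $\mathbb R^p$, choose a $\delta\beta$-net of the annulus $\gamma\le\|z\|\le2R$ and a $\delta$-net of the unit sphere, each contained in the set it covers. By volume comparison, the number of pairs $(z',u')$ of net points can be taken at most
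$$\Big(\frac{15R}{\delta^2\beta}\Big)^p\le\chi^{3p}\le\exp(27\varepsilon^{-1}\log^2\chi).$$
Here we used $1/(\delta\beta)\le\chi/2$ and $1/\delta\le\sqrt\chi/2$.

Embed $\mathbb R^p$ in $\mathbb R^n$ by a uniformly random linear isometry $O$. Let $u''$ be the component of $u'$ orthogonal to $z'$. Given $Oz'$, the vector $Ou''$ is uniform on a sphere of radius at most $1$ in $(Oz')^\perp$.

We use the cap estimate [11, Lemma 2.2]: for a unit vector $v$, the set $\{u:u^Tv\ge\delta\}$ has normalized measure at most $e^{-m\delta^2/2}$ on the unit sphere of $\mathbb R^m$. It gives
$$\Pr\big[(Ou'')^TF(Oz')>\delta\big]\le e^{-(n-1)\varepsilon^2/1352}.$$
Since $27\cdot1352=36504$, our assumption on $n$ makes the sum over all pairs less than $1$.

Fix an embedding for which none of these events occurs, and identify $\mathbb R^p$ with its image $E$. For all net pairs,
$$u'^TF(z')\le|u'^T\operatorname{dir}(z')|+\delta. \tag{15}$$

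Now let $x=z+y$, where $z\in E$, $\gamma\le\|z\|\le R$, $y\in E^\perp$ and $\|y\|\le\delta\beta$. Let $u\in E$ be a unit vector orthogonal to $z$. Choose net points $z'$ near $z+\beta u$ and $u'$ near $u$.

Then $z'-x=\beta u+v$ with $\|v\|\le2\delta\beta\le\beta$. The inequality defining $\mathcal F_L$ gives
$$u^T(F(x)-F(z'))\le4L\beta+4\delta\le8\delta.$$
Also $|u^T\operatorname{dir}(z')|\le2\beta/\gamma\le2\delta$, so (15) gives $u^TF(z')\le5\delta$.

Hence $u^TF(x)\le13\delta=\varepsilon/2$. In other words, the component $g(x)$ of $F(x)$ in $E\cap z^\perp$ has norm at most $\varepsilon/2$.

*Step 2: the motion.* Let $M=\operatorname{diag}(\mathsf m_j)$ on $E$ and $M=\chi I$ on $E^\perp$. Its condition number is at most $\chi$. With $c=\operatorname{dir}(z)^TF(z+y)\le1$, take a solution of
$$\mathsf m_j\dot z_j=-c\,z_j/\|z\|+f_j(t),\qquad\chi\dot y=-P_{E^\perp}F(z+y),$$
starting at $z(0)=\operatorname{dir}(\xi(0))$ and $y(0)=0$. The right side is bounded and continuous for $z\ne0$.

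Initially $z_j>\xi_j>0$ for all $j$. While these inequalities hold, $\|z\|\ge\|\xi\|$, and so
$$\mathsf m_j(\dot z_j-\dot\xi_j)\ge-(z_j-\xi_j)/\|\xi\|.$$
By Grönwall's inequality they persist, and the solution exists on $[0,T]$. Thus $\|z\|\ge\gamma$ throughout and $\|z(T)\|>R$. Also $\|y\|\le2S/\chi=\delta\beta$.

Stop at the first time with $\|z\|=R$. The path $r=z+y$ solves (9) with $d=f+g(r)$. By Step 1, $\|d\|\le\mu+\varepsilon$. At the stopping time, $\|r\|\ge R$. ∎

**Corollary 1.** Fix $L\ge0$, and let $\chi\to\infty$ with $n\ge\log^4\chi$.

(i) If $\bar d/\bar\tau=\mu\in(0,1)$ is fixed, then
$$\inf_{F\in\mathcal F_L}\Lambda(F,\chi)=\chi^{\eta/2+o(1)}.$$

(ii) Fix $\kappa/\rho>1$ and $\bar d>0$. Let $\bar\tau_*$ be the infimum of the torque limits for which some $F\in\mathcal F_L$ has $\Lambda(F,\chi)<\kappa/\rho$. Then
$$\bar\tau_*=(1+o(1))\,\bar d\,\sqrt{\frac{\log\chi}{8\log(\kappa/\rho)}}.$$

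*Proof.* Both upper bounds follow from (10). For (i), apply Theorem 3 with $\mu-\varepsilon$ in place of $\mu$, and let $\varepsilon\to0$ after $\chi\to\infty$.

For (ii), put $\mu_0=\sqrt{8\log(\kappa/\rho)/\log\chi}$ and fix $\delta>0$. Suppose $\bar\tau\le\bar d/((1+2\delta)\mu_0)$. Apply Theorem 3 with $\mu=(1+\delta)\mu_0$ and $\varepsilon=\delta\mu_0$. It requires only $n\ge C_{\delta,\kappa/\rho}\log^{7/2}\chi$.

Since $\eta\sim\mu^2/4$ and $\eta\log\varepsilon\to0$, the right side of (12) tends to $(\kappa/\rho)^{(1+\delta)^2}>\kappa/\rho$. Letting $\delta\to0$ completes the proof. ∎

**Remark 2.** The large dimension in Theorem 3 is needed only in Step 1. For $F=\operatorname{sat}(kr)$ we have $g=0$ and $y=0$ on every subspace, so (12) holds with $L=0$ as soon as $n\ge9\varepsilon^{-1}\log\chi$.

### Case 3: Violation of the physical constraint

Overshoot in (9) produces a violation in (1), even when a bounded adaptive term is added to the feedback.

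**Proposition 1.** Let $q_d=0$ and $\rho<\bar{\mathcal V}$. Suppose $\rho\Lambda(F,\chi)>\bar{\mathcal V}$ for the disturbance bound $\bar d_0$. Consider a causal controller with $\|\tau+F(r)\|\le b$ while the state is in $\Omega_q$, and let $\bar d>\bar d_0+b$.

For every $m_2>0$, there is a plant $M\ddot q=\tau+d$ with the following properties. Its inertia is constant, has condition number at most $\chi$, and satisfies $M\preceq m_2I$. For some initial state with $e(0)=0$ and $\|r(0)\|\le\rho$, and some $\|d\|\le\bar d$, the speed $\|\dot q\|$ reaches $\bar{\mathcal V}$ in finite time.

*Proof.* Take a solution $(M_0,r_0,d_0)$ of (9) with $\|r_0(T)\|>\bar{\mathcal V}$. For small $\lambda>0$, put $M=\lambda M_0$ and $r(t)=r_0(t/\lambda)$, and solve $\dot q=r-\alpha q$ with $q(0)=0$.

On $[0,\lambda T]$ we have $q=O(\lambda)$ and $\dot q=r+O(\lambda)$. So this motion leaves $\Omega_q$ through the velocity bound.

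Feed the motion to the controller and define
$$d=M\ddot q-\tau=d_0(t/\lambda)-(\tau+F(r))-\alpha\lambda M_0\dot q.$$
The motion is then a closed-loop solution. Until it exits, $\|d\|\le\bar d_0+b+O(\lambda)\le\bar d$. ∎

Since $\operatorname{sat}$ is nonexpansive, this covers the controller of [1] with $F(r)=\operatorname{sat}(K_1r)$, whatever projected update law is used.

**Remark 3.** Some restriction on the controller is necessary in these lower bounds. Let $\bar\tau>\bar d$ in (9).

*Memory.* By Lemma 1, the law $\tau=-\operatorname{sat}(k(r-r(0)))$ gives $\|r\|\le\rho+\sqrt\chi\,\bar\tau/k$. Storing the initial error in this way is the idea behind integral sliding modes [13].

*Rapid oscillation.* Take a fine finite net $\{M_i\}$ of $\{I\preceq M\preceq\chi I\}$ and distinct radii $\rho_i\in(\rho,\kappa)$. Let $F$ equal $\bar\tau\operatorname{dir}(M_i^{-1}r)$ on the sphere $\|r\|=\rho_i$, and interpolate along rays. If $M$ is close to a multiple of $M_i$, the flow points strictly inward on that sphere. Hence the dependence on $L$ in Theorem 3 cannot be dropped.

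## V. Examples

### A. Condition C1 is not sufficient

Take $n=2$, $q_d=0$, $K_1=kI$ with any $k>0$, and
$$\alpha=1,\qquad\bar Q=1.1,\qquad\bar{\mathcal V}=2.1,\qquad\bar Q_d=\bar{\mathcal V}_d=\alpha_3=0.1,$$
$$\bar\tau=1,\qquad\bar d=0.95,\qquad\rho=0.95,\qquad\bar\theta=10^{-3}.$$
Then $\mathcal E_Q=1$, $\mathcal E_{\mathcal V}=2$ and $\kappa=1$. The gain condition and the initial conditions of [1] hold when $e(0)=0$. For a scalar gain, C1 reads
$$\bar\tau>\bar d+\bar\theta\big[\bar{\mathcal V}_d+\alpha_3+2+(2\alpha+3)\mathcal E_{\mathcal V}-\alpha(\alpha+2)\mathcal E_Q\big]=0.9592,$$
so it is satisfied.

Parameterize a constant inertia by $\theta=(M_{11},\sqrt2M_{12},M_{22})$. Then $\|\theta\|<\bar\theta$ when $m_2$ is small, and $\|Y\hat\theta\|\le b=0.0021$ on $\Omega_q$.

With $\bar d_0=0.9$, Theorem 2 gives
$$\rho\Lambda\ge0.95/\sqrt{0.19}>2.17>\bar{\mathcal V}.$$
Proposition 1 therefore applies. For every $k$ and every adaptation gain, an admissible plant and disturbance drive $r$ to the singularity $\|r\|=\kappa$ of the BLF in finite time. The velocity constraint is then violated however $\hat\theta$ is continued within its bound.

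Thus Theorem 1 of [1], in its May 2025 version, does not hold as stated. Its proof differentiates $\bar m\|r\|^2$, where $\bar m$ is an upper inertia bound, as though this quantity were $r^TMr$. Condition C2 is a valid replacement.

### B. Size of the improvement

For the two-link arm of [1], $M$ is affine in $\cos q_2$. Evaluating it at $\cos q_2=\pm1$ gives $0.1456I\preceq M\preceq4.008I$, so we may take $\chi=27.6$.

The table gives the approximate thresholds for $\bar\tau/D$ when $\kappa/\rho=2$. The energy estimate applies in none of these cases, since $\sqrt\chi>2$.

| $\chi$ | Smallest-eigenvalue estimate | Kantorovich estimate | Condition C2 |
|---|---|---|---|
| $27.6$ | $27.6$ | $2.72$ | $1.10$ |
| $10^3$ | $10^3$ | $15.8$ | $1.34$ |
| $10^6$ | $10^6$ | $500$ | $1.74$ |

## VI. Conclusion

Under high-gain radial saturation, an unknown inertia matrix amplifies the filtered error bound by at most $\chi^{\eta/2}$, with $\eta$ given by (6). This leads to a verifiable feasibility condition whose torque grows only as $\sqrt{\log\chi}$. For constant inertia in high dimension, the exponent and the leading torque constant are optimal among continuous memoryless feedbacks with a fixed one-sided Lipschitz bound. In every dimension, radial saturation is exactly optimal among continuous monotone feedbacks against arbitrary constant inertia. We have not determined the exact overshoot when both $n$ and $\chi$ are prescribed, and we do not claim that the terms $b$ and $\bar c\kappa$ in C2 are sharp.
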